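# Wasserstein 1 optimal transport maps onto a data manifold are Lipschitz retractions near the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milne, Bilocq and Nachman showed that the Wasserstein 1 optimal map from a density to a measure on a submanifold of codimension at least 2 is determined by a Kantorovich potential. Their formula holds almost everywhere and does not say whether the map is continuous anywhere. We prove a regularity theorem in this setting. Let the target have a positive $C^2$ density on a closed $m$-dimensional submanifold $M\subset\mathbb R^d$ with $d>2m$, and let the source density be positive and $C^2$ near $M$. Then the optimal map is a Lipschitz retraction of a full neighbourhood of $M$ onto $M$. The potential is $C^{1,1}$ along $M$, and every point of $M$ is the focus of a cone of transport rays whose lengths are bounded below. No convexity, curvature, genericity or small-noise assumption is made. The theorem fails for target densities that are only bounded above and below. As an application, we show that the Wasserstein 1 distance has a first order expansion in the target with a quadratic remainder, although the two supports overlap.

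## 1 Introduction

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$ with finite first moments, where $\mu$ has a density. Monge's problem and its dual are

$$W_1(\mu,\nu)=\min_{T_\#\mu=\nu}\int|x-T(x)|\,d\mu=\max_{\operatorname{Lip}(u)\le1}\int u\,d(\mu-\nu).$$

A minimizer $T_0$ is an optimal transport map and a maximizer $u_0$ is a Kantorovich potential. Mass moves along *transport rays*, the maximal segments on which $u_0$ decreases at unit rate. In deep learning, $u_0$ is the function that the critic of a Wasserstein GAN is trained to approximate [13].

Suppose that $\nu$ lives on a submanifold $M$ of codimension at least 2. Milne, Bilocq and Nachman [25] observed that almost all rays must then collide on $M$ and stop there. They deduced that $T_0$ is unique and that, $\mu$ almost everywhere,

$$T_0(x)=x-\alpha(x)\nabla u_0(x),\qquad \alpha(x)=\sup\{|x-z| : u_0(x)-u_0(z)=|x-z|\}.\tag{1}$$

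To use $T_0$ as a denoiser, or to approximate it by a network, one would like it to behave as a projection does. It should fix clean data and depend continuously on slightly corrupted data. Formula (1) does not give this. The function $\alpha$ is only known to be upper semicontinuous, and the set where different rays begin, across which $T_0$ jumps, could come arbitrarily close to $M$.

Our main result rules this out. We make two standing assumptions.

- **(H1)** $M\subset\mathbb R^d$ is a compact $C^\infty$ submanifold without boundary, possibly disconnected, of dimension $m\ge1$ and codimension $k=d-m$. The measure $\nu$ has a positive $C^2$ density $g$ on $M$.
- **(H2)** $\mu$ has a Borel density $f\le C(1+|x|)^{-d-2}$, which is positive and $C^2$ in a neighbourhood of $M$.

Thus $\mu$ may be Gaussian noise, as in generation, or $\nu$ corrupted by Gaussian noise of any strength, as in denoising.

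**Theorem 1.** *Assume (H1), (H2) and $d>2m$. Let $u_0$ be a Kantorovich potential and put $v=u_0|_M$. There are constants $L<1$, $r_0>0$ and $C$, and a representative of $T_0$, with the following properties.*

1. *$v\in C^{1,1}(M)$, and $|v(y)-v(y')|\le L|y-y'|$ for all $y,y'\in M$.*
2. *Let $y\in M$, and let $e$ be any unit vector whose component tangent to $M$ at $y$ is $\nabla v(y)$. Then $[y+r_0e,y]$ lies in a transport ray with lower endpoint $y$.*
3. *On $M_{r_0}=\{x:\operatorname{dist}(x,M)<r_0\}$ both $T_0$ and $\alpha$ are Lipschitz, and $T_0$ is the identity on $M$. The potential is locally $C^{1,1}$ in $M_{r_0}\setminus M$, and (1) holds at every point of this set.*
4. *For each $\delta\in(0,1)$, the map $T_0$ is $C/\delta$-Lipschitz on a set of $\mu$ measure at least $1-\delta$.*

The neighbourhood in part 3 can never be all of $\mathbb R^d$, because a closed manifold is not a retract of $\mathbb R^d$. The condition $d>2m$ holds by a wide margin for the intrinsic dimensions estimated for image data [26].

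The contributions of this paper are as follows.

1. We show that when $d>2m$, no transport ray passes through $M$ or is tangent to it (Proposition 4).
2. We show that the rays reaching $M$ cannot be arbitrarily short. This is the main step, and it rests on a maximum principle for a nonlocal Monge–Ampère equation (Proposition 7).
3. We derive a quadratic expansion of $W_1$ in the target (Corollary 8), and we show that Theorem 1 fails for densities that are merely bounded above and below (Proposition 9).

Section 2 reviews earlier work. Section 3 gives the background and outlines the proof. Section 4 contains the application and the counterexample, and Section 5 lists what remains open. Complete proofs are in Appendix A.

## 2 Related work

The closest result is that of [25], which extends the uniqueness theorem of [15] for discrete targets. Lunz, Öktem and Schönlieb [21] showed that $\operatorname{dist}(\cdot,M)$ is a potential if the nearest point projection happens to push $\mu$ to $\nu$. This is the case of constant $v$. Theorem 1 says that without such a coincidence $T_0$ is still a projection near $M$, with cones in place of normal spaces.

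Regularity in Monge's problem is delicate when both measures have densities. The direction $\nabla u_0$ is Lipschitz away from ray endpoints [5], and the ray-monotone map is continuous for certain planar data with disjoint convex supports [12]. That map can fail to be Lipschitz even for regular positive densities [8, 19]. For smooth costs in equal dimensions, everywhere regularity relies on convexity of the target and the Ma–Trudinger–Wang condition [4, 22, 20].

McCann and Pass [24] showed that transport between unequal dimensions is governed by a nonlocal Monge–Ampère equation. The operator (3) below is theirs, written for the distance cost. They obtained regularity for one-dimensional targets, building on [7], and left second order regularity open for higher-dimensional targets. Related Jacobian formulas for the quadratic cost are used to prove geometric inequalities; see for example [14].

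These works concern $C^2$ costs, for which one side of a second order bound on the potential is automatic. Our cost is singular on the diagonal and $M$ lies inside the support of $\mu$, so neither side is available in advance. Proposition 9 shows that the usually automatic side can fail. To our knowledge, Theorem 1 is the first regularity theorem for Monge's problem with a general manifold as target.

We borrow several ideas. Maximum principles in two and three points go back to Korevaar [18] and Ishii and Lions [17]. Our slope-dependent penalty imitates the gradient weight in Pogorelov's estimate. Caffarelli and Silvestre [6] obtained $C^{1,1}$ bounds for a different nonlocal Monge–Ampère equation from concavity and comparison. We use the Borell–Brascamp–Lieb inequality on the line [2, 3] and on the sphere [9]. The anisotropic scaling in Proposition 9 follows the examples of Wang [27].

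## 3 Theoretical results

### 3.1 Background on fibres and the equation for the potential

For functions on $M$, the symbols $\nabla$ and $D^2$ denote the Riemannian gradient and Hessian. Lipschitz constants always refer to the Euclidean distance. We write $\mathrm{II}_y$ for the second fundamental form and $\mathbb S_y$ for the unit sphere of the normal space at $y$. For $y,y'\in M$ and $\omega\in\mathbb S_y$ we have $|\omega\cdot(y'-y)|\le C|y'-y|^2$. Given $p\in T_yM$ with $|p|<1$ and $\omega\in\mathbb S_y$, put

$$\sigma=\sqrt{1-|p|^2},\qquad e=p+\sigma\omega,\qquad G=I-p\otimes p.$$

The *fibre* of a continuous function $w:M\to\mathbb R$ at $y$ is

$$R_w(y)=\{x\in\mathbb R^d : y\text{ minimizes }w+|x-\cdot|\text{ on }M\}.$$

By duality, every optimal plan is concentrated on the pairs $(x,y)$ with $x\in R_v(y)$. Hence $u_0(x)=\min_{y\in M}(v(y)+|x-y|)$ on the support of $\mu$, and in particular near $M$. We may assume that this identity holds on all of $\mathbb R^d$.

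If $\operatorname{Lip}(w)<1$ and $a\in\mathbb R^d$, define

$$K_w(y,a)=\sup_{y'\in M\setminus\{y\}}\frac{2(a\cdot z-\zeta)}{|z|^2-\zeta^2},\qquad z=y'-y,\quad \zeta=w(y')-w(y).\tag{2}$$

This quantity measures the reciprocal length of a ray.

**Lemma 2.** *Let $\operatorname{Lip}(w)\le\ell<1$.*

1. *For a unit vector $e$ and $t>0$, we have $y+te\in R_w(y)$ if and only if $K_w(y,e)\le1/t$. If the inequality is strict, $y+te$ lies in no other fibre.*
2. *$K_w(y,p)-C\le K_w(y,p+\sigma\omega)\le K_w(y,p)+C$, with $C=C(M,\ell)$.*
3. *Let $K\ge0$. If $K_w(y,p)\le K$, then $\zeta\ge p\cdot z-K|z|^2/2$ for all $y'$. Conversely, the latter implies $K_w(y,p)\le K/(1-\ell^2)$.*

Fix a tube $U$ around $M$ such that $f$ is positive and $C^2$ near its closure. Fix a continuous $f^*\ge f$ that equals $f$ on $U$ and has the decay in (H2). For a symmetric form $X$ on $T_yM$ and a Borel set $R$, define

$$F(y,p,X;R)=\sigma^{k-2}\int_{\mathbb S_y}\int_0^\infty (f^*1_R)(y+te)\,t^{k-1}\,{\det}_+\big(G+t(X-e\cdot\mathrm{II}_y)\big)\,dt\,d\omega.\tag{3}$$

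Here $\det_+$ is the determinant on nonnegative forms and is zero on all other forms.

We call $(p,X)$ a *superjet* of $w$ at $y$ if it equals $(\nabla\varphi(y),D^2\varphi(y))$ for a $C^2$ function $\varphi$ such that $w-\varphi$ has a local maximum at $y$. A *limiting superjet* is a limit of superjets at points converging to $y$. Conservation of mass says formally that $F(y,\nabla v,D^2v;R_v(y))=g(y)$. We need two weak forms of this equation.

**Lemma 3.**

1. *If $(p,X)$ is a limiting superjet of $v$ at $y$ and $|p|<1$, then $g(y)\le F(y,p,X;R_v(y))$.*
2. *If $\operatorname{Lip}(w)<1$ and $w$ is locally semiconvex on $E=\{w>v\}$, then*
$$\int_EF(y,\nabla w,D^2w;R_w(y)\cap U)\,dy\le\nu(E).$$

### 3.2 Proof outline for Theorem 1

The first step makes all rays uniformly transverse to $M$.

**Proposition 4.** *If $d>2m$, then $L:=\operatorname{Lip}(v)<1$.*

If $v$ had slope close to 1, the rays arriving nearby would be confined to a thin cone. When $k>m$, such a cone carries too little mass.

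The next three statements assume $L<1$ in place of $d>2m$. The first says that a short fibre can collect enough mass only where $v$ has a large positive second derivative. The gain in the exponent, $m/d<1$, is used repeatedly.

**Lemma 5.** *If $(p,X)$ is a limiting superjet of $v$ at $y$, and $X\le AI$ with $A\ge1$, then*
$$K_v(y,p)\le CA^{m/d}\qquad\text{and}\qquad X\ge-CA^{m/d}I.$$

In the other direction, a single long fibre forces regularity at its vertex.

**Lemma 6.** *For each $K\ge1$ there is $C_K$ such that, if $p\in T_yM$ and $K_v(y,p)\le K$, then*
$$|v(y')-v(y)-p\cdot(y'-y)|\le C_K|y'-y|^2\qquad\text{for all }y'\in M.$$

These two lemmas still allow short fibres and large second derivatives to occur together, as they do in Proposition 9. The smoothness of the densities excludes this. Let $\pi$ be the nearest point projection onto $M$, and put $\Phi_h(y)=\pi(y+h)$ for $h\in\mathbb R^d$ with $|h|\le h_0$, where $h_0$ is small.

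**Proposition 7.** *If $k\ge3$, there is $N$ such that*
$$\tfrac12\big(v(\Phi_hy)+v(\Phi_{-h}y)\big)-v(y)\le N|h|^2\qquad\text{for all }y\in M,\ |h|\le h_0.$$

*Proof sketch.* We form a penalized supremum $w$ of nonlinear averages of $v\circ\Phi_{\pm h}$. Where $w>v$, Lemma 6 forces the fibres at both outer points to be short. Interpolating their rays produces rays in the fibre of $w$ at the middle point. Borell–Brascamp–Lieb inequalities, first along the rays and then on $\mathbb S_y$, bound the mass of these rays from below. The curvature of $M$ causes only small errors, because the fibres are short. The errors are absorbed by the positive curvature of $\mathbb S_y$ and the strict concavity of $p\mapsto\sigma^{(k-2)/(k-1)}$. Thus $w$ collects too much mass, which contradicts Lemma 3.

Proposition 7 makes $v$ semiconcave. Lemma 5 then bounds all ray lengths from below, and Theorem 1 follows. The only case with $d>2m$ and $k<3$ is a curve in $\mathbb R^3$, where Proposition 7 is not needed.

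## 4 An application and a counterexample

For a general pair of measures, $W_1$ is only Lipschitz in the target. Theorem 1 gives more.

**Corollary 8.** *Under the hypotheses of Theorem 1, every probability measure $\nu'$ on $M$ satisfies*
$$0\le W_1(\mu,\nu')-W_1(\mu,\nu)+\int v\,d(\nu'-\nu)\le C\,W_2(\nu,\nu')^2.$$
*In particular, if $m\ge5$ and $\nu_n$ is the empirical measure of $n$ independent samples from $\nu$, then*
$$\mathbb E\,|W_1(\mu,\nu_n)-W_1(\mu,\nu)|\le Cn^{-2/m}.$$

The general bound for Lipschitz costs is $n^{-1/m}$. The exponent $2/m$ is the one known for smooth costs [16, 23].

We turn to the hypotheses. For curves, the condition $d>2m$ is necessary. Take two concentric circles in the plane and a Gaussian source, and give the inner circle more mass than $\mu$ places inside the outer one. Some rays must then cross the outer circle, so $\operatorname{Lip}(v)=1$. Some regularity of the densities is also necessary.

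**Proposition 9.** *Let $d\ge5$, let $\mu$ be a standard Gaussian, and let $M$ be a closed surface containing a flat disc. There is a probability density on $M$, bounded above and below by positive constants, with a Kantorovich potential such that $v\notin C^{1,1}(M)$ and no transport ray ends at the centre of the disc.*

## 5 Conclusion

For smooth data on a manifold of dimension less than $d/2$, the formula of [25] defines a Lipschitz retraction near the data. Three questions remain.

- We do not know whether $\operatorname{Lip}(v)<1$ when $2\le k\le m$. Whenever it holds and $k\ge3$, our proof gives all of Theorem 1.
- We do not know whether $v$ is better than $C^{1,1}$.
- The constant $L$ is obtained partly by compactness, so we have no explicit value for $r_0$.

## Appendix A. Detailed proofs

Positive constants $C$ and $c$ depend on $M$, $f$, $g$ and, from A.3 on, on $L$. We put $L'=(1+L)/2$.

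We use four known results. In the last two, $\theta_\pm>0$ satisfy $\theta_++\theta_-=1$, the functions are nonnegative and integrable, and negative powers of $0$ are $+\infty$.

**(T1)** [10, Theorem 3.2]. Let $w_\pm$ be continuous near $0\in\mathbb R^m$, let $H$ be $C^2$, and let $w_+(\xi_+)+w_-(\xi_-)-H(\xi_+,\xi_-)$ have a local maximum at $0$. For each $\varepsilon>0$ there are limiting superjets $(\nabla_{\xi_\pm}H(0),X_\pm)$ of $w_\pm$ at $0$ with $\operatorname{diag}(X_+,X_-)\le D^2H(0)+\varepsilon I$.

**(T2)** [1]. A continuous function on an open convex subset of $\mathbb R^m$ is convex if all its superjets satisfy $X\ge0$.

**(T3)** [2, 3]. Let $k>1$. If $j(\theta_+\tau_++\theta_-\tau_-)^{-1/k}\le\sum_\pm\theta_\pm j_\pm(\tau_\pm)^{-1/k}$ for all real $\tau_\pm$, then
$$\Big(\int j\Big)^{-1/(k-1)}\le\sum_\pm\theta_\pm\Big(\int j_\pm\Big)^{-1/(k-1)}.$$

**(T4)** [9]. On the unit sphere $\mathbb S^n$, let $\int j_\pm\ge1$. Suppose that
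$$j(\omega)^{-1/n}\le\sum_\pm\theta_\pm\Big(\frac{\sin\theta_\pm\delta}{\theta_\pm\sin\delta}\Big)^{(n-1)/n}j_\pm(\omega_\pm)^{-1/n}$$
whenever $\omega_\pm$ are non-antipodal points at distance $\delta$, and $\omega$ lies on the shortest arc between them at distance $\theta_\mp\delta$ from $\omega_\pm$. Then $\int j\ge1$.

### A.1 Proofs of the background results

*Proof of Lemma 2.* We have $y+te\in R_w(y)$ exactly when $t-\zeta\le|te-z|$ for all $y'\ne y$. Since $\zeta-t<|z|-t\le|te-z|$, this inequality is equivalent to its square, which reads
$$2t(e\cdot z-\zeta)\le|z|^2-\zeta^2.$$
The same holds with strict inequalities. This proves part 1. Parts 2 and 3 follow from $(1-\ell^2)|z|^2\le|z|^2-\zeta^2\le|z|^2$ and $|\omega\cdot z|\le C|z|^2$. ∎

*Proof of Lemma 3.* Let $\varphi$ be $C^2$ with $|\nabla\varphi|<1$, and let $x\notin M$. The function $\varphi+|x-\cdot|$ is critical at $y$ exactly when $x=y+te$, with $t>0$ and $e=\nabla\varphi(y)+\sigma\omega$. Its Hessian there is $G/t+D^2\varphi-e\cdot\mathrm{II}_y$.

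The map $(y,\omega,t)\mapsto y+te$ has Jacobian
$$\sigma^{k-2}t^{k-1}\big|\det\big(G+t(D^2\varphi-e\cdot\mathrm{II}_y)\big)\big|.\tag{4}$$
Indeed, its derivatives in $(\omega,t)$ span a $k$-plane, with volume factor $(t\sigma)^{k-1}$. This plane is the kernel of the linear map that sends $a$ to the tangential part of $a-(a\cdot e)e$. That linear map has Jacobian $\sigma$. It sends the derivative in a direction $\xi\in T_yM$ to $(G+t(D^2\varphi-e\cdot\mathrm{II}_y))\xi$.

*Part 1.* Suppose that $(y_j,p_j,X_j)\to(y,p,X)$ with $|p|<1$, and that every accumulation point of a sequence $x_j\in R_j$ lies in $R$. Fatou's lemma and the decay of $f^*$ give
$$\limsup_jF(y_j,p_j,X_j;R_j)\le F(y,p,X;R).\tag{5}$$
The set $\{(x,y):x\in R_v(y)\}$ is closed. It therefore suffices to treat the jet of a function $\varphi$ for which $v-\varphi$ has a strict local maximum, equal to $0$, at $y$.

Within a small fixed neighbourhood of $y$, let $E_\varepsilon=\{v>\varphi-\varepsilon\}$. These open sets shrink to $y$. Let $R^\varepsilon$ be the union of the fibres of $v$ over the closure of $E_\varepsilon$.

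Take $y'\in E_\varepsilon$ and $x\in R_v(y')\setminus M$. The function $\varphi-\varepsilon+|x-\cdot|$ is less than $u_0(x)$ at $y'$ and at least $u_0(x)$ on $\partial E_\varepsilon$. It therefore has a local minimum in $E_\varepsilon$, where its Hessian is nonnegative. By (4) and the area formula,
$$\nu(E_\varepsilon)\le\mu\Big(\bigcup_{y'\in E_\varepsilon}R_v(y')\Big)\le\int_{E_\varepsilon}F(y',\nabla\varphi,D^2\varphi;R^\varepsilon)\,dy'.$$
So the integrand is at least $g$ at some point of $E_\varepsilon$. Let $\varepsilon\to0$ and apply (5).

*Part 2.* If $y\in E$, $x\in R_w(y)$ and $y'\notin E$, then
$$v(y')+|x-y'|\ge w(y')+|x-y'|\ge w(y)+|x-y|>v(y)+|x-y|.$$
Thus an optimal plan sends all of $\bigcup_{y\in E}R_w(y)$ into $E$, and this union has $\mu$ measure at most $\nu(E)$.

By Lemma 2, the map $(y,\omega,t)\mapsto y+te$ built from $\nabla w$ is injective on the set where $K_w(y,e)<1/t$. By Alexandrov's theorem, almost all of $E$ is covered by countably many sets on which $\nabla w$ is Lipschitz with derivative $D^2w$. The area formula and (4) finish the proof. ∎

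### A.2 Proof of Proposition 4

Since $k>m$, we can fix $b$ with $\frac{m-1}{k-1}<b<1$. Let $d_M$ be the geodesic distance, and put
$$\Theta(\rho)=(1-\varepsilon)\rho-\varepsilon\rho^{2-b}.$$
For small $\varepsilon$, this function is increasing on the range of $d_M$ over each component of $M$. We claim that $v(y)-v(y')\le\Theta(d_M(y,y'))$ on each component once $\varepsilon$ is small enough.

Otherwise the difference has a positive maximum at a pair $(y,y')$ with $\rho=d_M(y,y')>0$. Fix $\rho_0$ below the injectivity radius. Choose $y''$ on a minimizing geodesic from $y$ to $y'$, at distance $\min(\rho,\rho_0)$ from $y$. Then
$$\varphi=\Theta\big(d_M(y',y'')+d_M(y'',\cdot)\big)$$
is smooth near $y$, and $v-\varphi$ has a local maximum there.

Let $(p,X)$ be its jet and put $\xi=p/|p|$. We have
$$\varepsilon\le\sigma^2\le C\varepsilon,\qquad X(\xi,\xi)=\Theta''(\rho)\le-c_0\sigma^2\rho^{-b},\qquad X\le(C/\rho)I.$$
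In an orthonormal basis starting with $\xi$, the matrix in (3) has first diagonal entry at most
$$\sigma^2+t(C_0\sigma-c_0\sigma^2\rho^{-b}).$$
Its other diagonal entries are at most $1+Ct/\rho$. The determinant of a nonnegative matrix is at most the product of its diagonal entries. There are two cases.

- If $\rho^b\ge c_0\sigma/(2C_0)$, we bound the first entry by $C\sigma(1+t)$. Then
$$F\le C\sigma^{k-1}\rho^{-(m-1)}\le C\sigma^{k-1-(m-1)/b}.$$
- Otherwise the first entry is at most $\sigma^2(1-c_0t\rho^{-b}/2)$, so only $t\le C\rho^b$ contributes. Then
$$F\le C\sigma^k\rho^{bk+(b-1)(m-1)}\le C\sigma^k.$$

Both bounds tend to $0$ with $\varepsilon$, which contradicts Lemma 3. This proves the claim, so $v$ is $(1-\varepsilon)$-Lipschitz for $d_M$.

Suppose next that $v(y)-v(y')=|y-y'|>0$ for some $y,y'\in M$. Then $v-|\cdot-y'|$ has a maximum at $y$, and the resulting superjet has $|p|\le1-\varepsilon$. Every $x\in R_v(y)$ satisfies $|x-y|+|y-y'|\le|x-y'|$, so $R_v(y)$ lies in a half-line. At most one $\omega$ contributes to (3). Since $k\ge2$, we get $F=0$, again contradicting Lemma 3.

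Thus $|v(y)-v(y')|/|y-y'|$ is less than 1 off the diagonal, and it is at most $1-\varepsilon/2$ near the diagonal. Compactness gives $L<1$. ∎

### A.3 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* We have $|p|\le L$. Put $K=\max(K_v(y,p),-\lambda_{\min}(X))$, and assume that $K$ exceeds a large constant. By Lemma 2 and the definition of $\det_+$, the integrand of $F(y,p,X;R_v(y))$ vanishes for $t>2/K$. Lemma 3 shows that $K$ is finite and that
$$\min g\le CK^{-k}(1+A/K)^m.$$
Hence $K^k\le C$ or $K^d\le CA^m$. ∎

*Proof of Lemma 6.* In this proof constants may depend on $K$.

**Step 1: a bound for functions touching from below.** Let $\varphi\in C^2(M)$ satisfy $\varphi\le v$, with equality only at $y_*$. Suppose that
$$\varphi(y')\ge\varphi(y)+\nabla\varphi(y)\cdot(y'-y)-K'|y'-y|^2\qquad\text{for all }y,y'\in M.\tag{6}$$
We claim that $D^2\varphi(y_*)\le C(K')I$.

Let $w(y)=\max_{y'}(\varphi(y')-L'|y-y'|)$. This function is $L'$-Lipschitz, and $\varphi\le w\le v$, with $w=v$ only at $y_*$. A maximizing $y'$ satisfies $(L'-L)|y-y'|\le v(y)-\varphi(y)$. Since $|\nabla\varphi(y_*)|\le L<L'$, it follows that $w=\varphi$ near $y_*$.

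By (6) and Lemma 2, there is $t_0=t_0(K')>0$ with the following property. For $y$ near $y_*$, $t\le t_0$ and every $\omega$, the point $y+te$ lies in $R_w(y)\cap U$ and the matrix in (3) is at least $cI$. Hence
$$F(y,\nabla w,D^2w;R_w(y)\cap U)\ge c(K')\,\lambda_{\max}(D^2\varphi(y)).$$
Apply part 2 of Lemma 3 to $w+\varepsilon$ and let $\varepsilon\to0$. The claim follows.

**Step 2: the barrier.** Translate so that the point in the lemma is $0$. By Lemma 2,
$$\psi(z):=v(z)-v(0)-p\cdot z+K|z|^2/2\ge0\qquad(z\in M).$$
For $\rho>0$ let $Q=\max_M\psi/(|z|^2+\rho^2)$, attained at $y_1$. It suffices to bound $Q$ independently of $\rho$. Suppose that $Q\ge1$ and put $R=|y_1|>0$. From $QR^2\le\psi(y_1)\le CR$ we get $R\le C/Q$.

At $y_1$ the function $v$ has a superjet with $X\le CQI$. Lemmas 5 and 2 give a unit vector $\xi\in T_{y_1}M$ and a number $a\ge0$ such that
$$\psi(z)\ge QR^2+a\,\xi\cdot(z-y_1)-CQ^{m/d}|z-y_1|^2\qquad(z\in M).\tag{7}$$

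Let $A\ge1$ be a constant to be chosen. Take a convex $C^2$ function $\chi$ on $\mathbb R$ with $\chi(0)=0$, $0<\chi'\le2AR$, and $\chi''=A$ on $[0,R]$. Let $y_*$ minimize $\psi(z)+|z|^2-\chi(\xi\cdot z)$ on $M$. Comparison with $z=0$ gives
$$\xi\cdot y_*\ge0,\qquad|y_*|\le2AR,\qquad\psi(y_*)\le4A^2R^2.$$
If $\xi\cdot y_*\ge R$, then (7) yields $Q\le CA^2Q^{m/d}$.

So if $Q$ is large in terms of $A$, then $\chi''(\xi\cdot y_*)=A$. Also $AR$ is then small, so $\xi$ is almost tangent to $M$ at $y_*$. After adding a constant, the function
$$\varphi(z)=p\cdot z-(K/2+1)|z|^2+\chi(\xi\cdot z)-|z-y_*|^4$$
meets the hypotheses of Step 1, with $K'$ independent of $A$. But $D^2\varphi(y_*)$ has an eigenvalue at least $A/2-C$. For a large fixed $A$ this is a contradiction, so $Q$ is bounded. ∎

### A.4 Proof of Proposition 7

We choose three large constants, in the order $\Lambda$, $\kappa$, $N$. The constants $C$ and $c$ do not depend on $\kappa$ or $N$, and before Step 4 they do not depend on $\Lambda$. Put $S=N^{(m+d)/(2d)}$. Then $N^{m/d}=o(S)$ and $S=o(N)$ as $N\to\infty$.

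Define
$$\Psi(a,b)=\max_{0\le\theta\le1}\Big(\theta a+(1-\theta)b-\frac{(\theta-\frac12)^2}{S}\Big),$$
$$w(y)=\max_{|h|\le h_0}\Big(\Psi\big(v(\Phi_hy),v(\Phi_{-h}y)\big)-N|h|^2\Big).$$
We have $\frac{a+b}2\le\Psi(a,b)\le\max(a,b)$, and
$$\Psi(a,b)=\frac{a+b}2+\frac S4(a-b)^2\qquad\text{if }S|a-b|\le1.\tag{8}$$
Taking $h=0$ shows that $w\ge v$. Since $|\Phi_hy-y|\le2|h|$, every maximizer has $|h|\le2/N$. For large $N$ and such $h$, formula (8) applies and $v\circ\Phi_{\pm h}$ is $L'$-Lipschitz. Hence $w$ is $L'$-Lipschitz.

It suffices to prove that $E=\{w>v\}$ is empty.

**Claim.** *If $(p,X)$ is a superjet of $w$ at $y\in E$, then*
$$K_w(y,p)\le CN^{m/d}\qquad\text{and}\qquad F(y,p,X;R_w(y)\cap U)>g(y).$$

The claim implies the proposition. Points with a superjet are dense in $E$. By the first assertion and Lemma 2, the function $w+CN^{m/d}|\cdot|^2$ agrees on $E$ with a supremum of affine functions of bounded slope. So $w$ is locally semiconvex on $E$, and $(\nabla w,D^2w)$ is a superjet almost everywhere. The second assertion then contradicts part 2 of Lemma 3 unless $E$ is empty.

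To prove the claim, fix $y$, the superjet and a maximizer $h$. Then $\eta:=|h|>0$. Set
$$\Phi_\pm=\Phi_{\pm h},\qquad y_\pm=\Phi_\pm(y),\qquad v_\pm=v\circ\Phi_\pm,\qquad\theta_\pm=\tfrac12\pm\tfrac S2\big(v(y_+)-v(y_-)\big).$$
Thus $\theta_\pm=\frac12+O(S\eta)\in[\frac14,\frac34]$. For any pair $a_\pm$ we write
$$\bar a=\theta_+a_++\theta_-a_-,\qquad\Delta a=a_+-a_-.$$
If the two arguments of $\Psi$ change by $\zeta_\pm$ within the range of (8), then $\Psi$ changes by $\bar\zeta+\frac S4(\Delta\zeta)^2$.

**Step 1: the jets at the outer points.** Let $\varphi$ be a $C^2$ function with jet $(p,X)$ that touches $w$ from above at $y$. For $y'$ near $y$ and $h'\in h+T_yM$ near $h$, define $\xi_\pm\in T_yM$ by
$$\Phi_\pm(\exp_y\xi_\pm)=\Phi_{\pm h'}(y').$$
At $(y,h)$, the map $(y',h')\mapsto(\xi_+,\xi_-)$ has derivative $(\xi,\xi')\mapsto(\xi+B_+\xi',\,\xi-B_-\xi')$, where $B_\pm=I+O(\eta)$. It is a local diffeomorphism, and its inverse has bounded first and second derivatives. It sends $\{h'=h\}$ to the diagonal.

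Put $\zeta_\pm=v_\pm(\exp_y\xi_\pm)-v_\pm(y)$. The definition of $w$ gives
$$\bar\zeta+\tfrac S4(\Delta\zeta)^2\le H(\xi_+,\xi_-):=\varphi(y')-\varphi(y)+N(|h'|^2-|h|^2).\tag{9}$$
Setting $\xi_\mp=0$ shows that $v$ has a superjet at $y_\pm$. By Lemmas 5 and 2, it is also touched from below there, so it is differentiable at $y_\pm$.

Let $p_\pm=\nabla v_\pm(y)$ and $q=\Delta p$. Differentiating (9) along the diagonal gives $p=\bar p$. The first order condition in $h\in\mathbb R^d$ gives
$$2Nh=\theta_+p_+-\theta_-p_-+O(\eta)=q/2+O(S\eta).$$
For large $N$ it follows that
$$0<N\eta\le|q|,\qquad\eta|q|+S\eta^2\le2|q|^2/N,\qquad S^2\eta^2\le|q|^2.\tag{10}$$

We have $(\Delta\zeta)^2=(p_+\cdot\xi_+-p_-\cdot\xi_-)^2+o(|\xi_+|^2+|\xi_-|^2)$. So (9) and (T1) give limiting superjets $(p_\pm,X_\pm)$ of $v_\pm$ at $y$ such that, for all $\xi=(\xi_+,\xi_-)$,
$$\sum_\pm\theta_\pm X_\pm(\xi_\pm,\xi_\pm)\le D^2H(0)(\xi,\xi)-\tfrac S2(p_+\cdot\xi_+-p_-\cdot\xi_-)^2+\tfrac12|q|^2|\xi|^2.$$
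On the diagonal this reads
$$\bar X\le X-\tfrac S2\,q\otimes q+|q|^2I.\tag{11}$$

On the vectors $(B_+\xi',-B_-\xi')$ the differential of $y'$ vanishes, so the right side is at most $CN|\xi'|^2$. The jets $(p_\pm,X_\pm)$ are pullbacks of limiting superjets of $v$ at $y_\pm$, and Lemma 5 applies to these. With $A=\max(1,\lambda_{\max}X_+,\lambda_{\max}X_-)$ we obtain $X_\pm\ge-CA^{m/d}I$, and hence $A\le CN+CA^{m/d}$. Therefore $A\le CN$, and
$$K_v(y_\pm,\nabla v(y_\pm))\le CN^{m/d}.\tag{12}$$

We also have
$$K_v(y_\pm,\nabla v(y_\pm))>2\kappa.\tag{13}$$
If this failed for either sign, Lemma 6 and $y_++y_--2y=O(\eta^2)$ would give $w(y)-v(y)\le(C(\kappa)+4S-N)\eta^2$. For large $N$ this contradicts $y\in E$.

**Step 2: the equation at the outer points.** We identify the normal spaces at $y$ and $\Phi_h(y)$ by the isometric factor $O_h$ of the orthogonal projection between them. For $|p|\le L'$ and $\omega\in\mathbb S_y$, let $e(h,p,\omega)$ be the unit vector with the following two properties:

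- $e\cdot D\Phi_h(y)\xi=p\cdot\xi$ for all $\xi\in T_yM$;
- its normal part at $\Phi_h(y)$ is $\sigma(h,p)O_h\omega$, with $\sigma(h,p)>0$.

These functions are smooth, with bounds independent of $y$, and $e$ extends affinely to $|\omega|\le1$. Write $e_\pm=e(\pm h,p_\pm,\omega_\pm)$ and $\sigma_\pm=\sigma(\pm h,p_\pm)$. By (12), (13) and Lemma 2,
$$\kappa\le K_\pm(\omega_\pm):=K_v(y_\pm,e_\pm)\le CN^{m/d}.$$

From now on we parametrize rays by $s=1/t$. Put
$$x_\pm=y_\pm+e_\pm/s_\pm,\qquad G_\pm=D\Phi_\pm^{\mathsf T}D\Phi_\pm-p_\pm\otimes p_\pm,\qquad W_\pm=s_\pm G_\pm+X_\pm-e_\pm\cdot D^2\Phi_\pm,$$
where $\Phi_\pm$ is regarded as an $\mathbb R^d$-valued map and differentiated at $y$. Put also
$$\mathcal I_\pm(\omega_\pm)=\int_{K_\pm(\omega_\pm)}^\infty f(x_\pm)\,s_\pm^{-d-1}\,{\det}_+W_\pm\,ds_\pm.$$
For large $\kappa$ and $N$, all the points $x_\pm$ lie in a ball about $y$ contained in $U$. Hessians at critical points pull back as tensors. So part 1 of Lemma 3 at $y_\pm$ becomes
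$$\int_{\mathbb S_y}\mathcal I_\pm\ \ge\ \gamma_\pm:=g(y_\pm)\det(D\Phi_\pm^{\mathsf T}D\Phi_\pm)\,\sigma_\pm^{2-k}.\tag{14}$$

Let $n=k-1\ge2$, and define
$$\Gamma=\sum_\pm\theta_\pm\gamma_\pm^{-1/n},\qquad\theta'_\pm=\theta_\pm\gamma_\pm^{-1/n}/\Gamma.$$
Then $\theta'_\pm\in[c,1-c]$ and $|\theta'_\pm-\theta_\pm|\le C|q|$.

The number $\gamma_\pm^{-1/n}$ is the value at $(\pm h,p_\pm)$ of a $C^2$ function. At $h=0$ this function equals $g(y)^{-1/n}(1-|p|^2)^{(k-2)/(2n)}$, which is uniformly concave in $p$ because $k\ge3$. Replacing $\pm h$ by $0$ changes its $\theta$-average by $O(\eta|q|+S\eta^2)$. By (10), for large $N$,
$$\sigma^{k-2}\,\Gamma^{-n}\ge(1+c|q|^2)\,g(y).\tag{15}$$
This is the gain that must dominate all later errors.

**Step 3: interpolation of two rays.** Take non-antipodal $\omega_\pm\in\mathbb S_y$ at distance $\delta$. Let $\omega$ be the point of the shortest arc between them at distance $\theta'_\mp\delta$ from $\omega_\pm$. Put
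$$e=p+\sigma\omega,\qquad\mathcal E=|q|^2+\delta^2.$$
Then $\mathcal E\le C$ and $|\omega-\bar\omega|\le C\mathcal E$. By Taylor's formula and (10), every $C^2$ function $Z$ satisfies
$$\Big|\sum_\pm\theta_\pm Z(\pm h,p_\pm,\omega_\pm)-Z(0,p,\omega)\Big|\le C\|Z\|_{C^2}\,\mathcal E.\tag{16}$$

Given $s_\pm\ge\kappa$, set
$$r=\frac{d+1}{d},\qquad\hat s=(\theta_+s_+^r+\theta_-s_-^r)^{1/r},\qquad s=(1+\Lambda S\eta^2)\hat s+\Lambda\mathcal E,\qquad x=y+e/s.$$
The function $t^r$ is uniformly convex on $(0,4]$. By homogeneity, $\hat s\ge\bar s+c(\Delta s)^2/\bar s$. Hence
$$s-\bar s\ge c(\Delta s)^2/\bar s+\Lambda S\eta^2\bar s+\Lambda\mathcal E.\tag{17}$$
Define
$$W(s,\omega)=sG+X-e\cdot\mathrm{II}_y,\qquad\widetilde W(s,\omega)=W(s,\omega)+(\Lambda s-S/2)_+\,q\otimes q.$$

We prove three statements.

- **(a)** If $s_\pm\ge K_\pm(\omega_\pm)$, then $x\in R_w(y)$.
- **(b)** $\widetilde W(s,\omega)\ge\theta_+W_++\theta_-W_-$.
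- **(c)** $\sum_\pm\theta_\pm s_\pm f(x_\pm)\le\big(1+C(S\eta^2+\mathcal E/\kappa)\big)\,sf(x)$.

For real pairs $a_\pm$ we use
$$\overline{sa}=\bar s\bar a+\theta_+\theta_-\Delta s\,\Delta a,\qquad\overline{sa^2}\ge\bar s\bar a^2-|\bar a|\,|\Delta s|\,|\Delta a|.\tag{18}$$

*Proof of (a).* By Lemma 2 and the monotonicity of $s$ in $s_\pm$, we may take $s_\pm=K_\pm(\omega_\pm)$. Then $\bar s=o(S)$. For $y'\in M$ put
$$z=y'-y,\qquad z_\pm=\Phi_\pm(y')-y_\pm,\qquad\zeta=w(y')-w(y),\qquad\zeta_\pm=v_\pm(y')-v_\pm(y).$$
Using the same $h$ in the definition of $w(y')$ gives
$$\zeta-\bar\zeta\ge\tfrac S4(\Delta\zeta)^2.\tag{19}$$

The function $Z=e(h,p,\omega)\cdot(\Phi_h(y')-\Phi_h(y))-p\cdot z$ vanishes to second order at $y'=y$ for all values of $(h,p,\omega)$. Its $C^2$ norm in these variables is therefore $O(|z|^2)$. By (16),
$$\sum_\pm\theta_\pm e_\pm\cdot z_\pm=e\cdot z+O(\mathcal E|z|^2).$$
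In the same way, $|z_\pm|^2=(1+O(\eta))|z|^2$ and $\sum_\pm\theta_\pm|z_\pm|^2=(1+O(S\eta^2))|z|^2$.

By (2) we have $2(e_\pm\cdot z_\pm-\zeta_\pm)\le s_\pm(|z_\pm|^2-\zeta_\pm^2)$. Averaging, and using (18) and $|\bar\zeta|\le L'|z|$, we get
$$2(e\cdot z-\bar\zeta)\le\bar s(|z|^2-\bar\zeta^2)+C\big(\mathcal E+\eta|\Delta s|+\bar sS\eta^2\big)|z|^2+|\Delta s|\,|\Delta\zeta|\,|z|.$$
Let $c_1=\frac12\sqrt{1-L'^2}$. By Young's inequality and (10), the last two terms sum to at most
$$C\big(\mathcal E+(\Delta s)^2/S\big)|z|^2+\tfrac{c_1}2S(\Delta\zeta)^2.$$
Since $\bar s=o(S)$, inequalities (17) and (19) give, for large $\Lambda$ and $N$,
$$2(e\cdot z-\bar\zeta)\le s(|z|^2-\bar\zeta^2)+2c_1(\zeta-\bar\zeta).$$
With $t=1/s$, this says
$$(t-\bar\zeta)^2\le|te-z|^2+2c_1t(\zeta-\bar\zeta).$$

Now $|te-z|\ge c_1t$. This is clear if $|z|\ge2t$. Otherwise it follows from $\omega\cdot(te-z)\ge\sigma t-Ct^2$ and $t\le1/\kappa$. Consequently
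$$(t-\bar\zeta)^2\le\big(|te-z|+\zeta-\bar\zeta\big)^2.$$
So $t-\zeta\le|te-z|$ for every $y'$, which is (a).

*Proof of (b).* For a unit vector $\xi\in T_yM$, the relations (18) give
$$\sum_\pm\theta_\pm s_\pm G_\pm(\xi,\xi)\le\bar sG(\xi,\xi)+C\big(\eta|\Delta s|+\bar sS\eta^2\big)+|\Delta s|\,|q\cdot\xi|.$$
By (11) and (16),
$$\sum_\pm\theta_\pm(X_\pm-e_\pm\cdot D^2\Phi_\pm)\le X-e\cdot\mathrm{II}_y-\tfrac S2q\otimes q+C\mathcal EI.$$
For any $\varepsilon>0$, the two terms containing $\Delta s$ sum to at most
$$\varepsilon(\Delta s)^2/\bar s+C_\varepsilon\bar s\big(\eta^2+(q\cdot\xi)^2\big).$$
We have $G\ge(1-L'^2)I$. So (17) gives (b) for a small fixed $\varepsilon$ and large $\Lambda$. We now fix $\Lambda$.

*Proof of (c).* Put $D=s/\bar s-1$, so that $D\ge c(\Delta s/\bar s)^2$. Use the weights $\vartheta_\pm=\theta_\pm s_\pm/\bar s$. The corresponding mean of $x_\pm$ is $\tilde x=\sum_\pm\vartheta_\pm y_\pm+\bar e/\bar s$. By (16) and (18),
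$$|\tilde x-x|\le C\Big(S\eta^2+\frac{\eta|\Delta s|}{\bar s}+\frac{\mathcal E+D}\kappa\Big)\le C\Big(S\eta^2+\frac DS+\frac{\mathcal E+D}\kappa\Big).$$
Also
$$\vartheta_+\vartheta_-|\Delta x|^2\le C\,\frac{s_+s_-}{\bar s^2}\Big(\eta^2+\frac{\mathcal E}{\kappa^2}+\frac{(\Delta s)^2}{s_+^2s_-^2}\Big)\le C\Big(\eta^2+\frac{\mathcal E+D}{\kappa^2}\Big).$$
The density $f$ is positive and $C^2$ on $U$. For large $\kappa$ and $N$, Taylor's formula gives
$$\sum_\pm\vartheta_\pm f(x_\pm)\le f(x)\big(1+C(S\eta^2+\mathcal E/\kappa)+D\big).$$
Multiplying by $\bar s=s/(1+D)$ proves (c).

**Step 4: integration.** Define
$$\widetilde{\mathcal I}(\omega)=\int_0^\infty\big(f1_{R_w(y)\cap U}\big)(y+e/s)\,s^{-d-1}\,{\det}_+\widetilde W(s,\omega)\,ds.$$
Change variables to $\tau_\pm=s_\pm^r$. Then $\mathcal I_\pm(\omega_\pm)=\int j_\pm\,d\tau_\pm$, where
$$j_\pm=r^{-1}\,\tau_\pm^{-d-1}\cdot s_\pm f(x_\pm)\cdot{\det}_+W_\pm\cdot1_{\{s_\pm\ge K_\pm(\omega_\pm)\}}.$$
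For fixed $\omega_\pm$, the number $s$ is a function of $\tau=\theta_+\tau_++\theta_-\tau_-=\hat s^r$. For $\tau\ge\kappa^r$ put
$$j(\tau)=r^{-1}\,\tau^{-d-1}\cdot sf(x)\cdot{\det}_+\widetilde W(s,\omega)\cdot1_{R_w(y)}(x),$$
and put $j=0$ otherwise.

The function $\det^{1/m}$ is concave and increasing on nonnegative forms. The function $(\tau,a,b)\mapsto(\tau^{d+1}a^{-1}b^{-m})^{1/k}$ is convex on positive triples by Hölder's inequality, because $d+1=1+m+k$. Hence (a), (b) and (c) give
$$j(\tau)^{-1/k}\le\exp\big(C(S\eta^2+\mathcal E/\kappa)\big)\sum_\pm\theta_\pm j_\pm(\tau_\pm)^{-1/k}.$$
We have $s/\hat s\le1+\Lambda(S\eta^2+\mathcal E/\kappa)$ and $d\hat s\le ds$. So $\int j\le\exp(C(S\eta^2+\mathcal E/\kappa))\,\widetilde{\mathcal I}(\omega)$. By (10), $S\eta^2\le|q|^2/\kappa$ for large $N$. Therefore (T3) yields
$$\widetilde{\mathcal I}(\omega)^{-1/n}\le\Gamma\,\exp\Big(\frac{C|q|^2}\kappa\Big)\exp\Big(\frac{C\delta^2}\kappa\Big)\sum_\pm\theta'_\pm\Big(\frac{\mathcal I_\pm(\omega_\pm)}{\gamma_\pm}\Big)^{-1/n}.$$

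The power series of $\log(\sin t/t)$ shows that
$$\log\frac{\sin\theta\delta}{\theta\sin\delta}\ge\frac{(1-\theta^2)\delta^2}6\qquad(0<\theta<1).$$
Recall that $n\ge2$ and $\theta'_\pm\le1-c$. For large $\kappa$, the factor $\exp(C\delta^2/\kappa)$ is therefore at most each of the two sine factors in (T4), taken with the weights $\theta'_\pm$. By (14) and (T4),
$$\int_{\mathbb S_y}\widetilde{\mathcal I}\ge\Gamma^{-n}\exp(-C|q|^2/\kappa).$$
We fix $\kappa$ so large that this and (15) give
$$\sigma^{k-2}\int_{\mathbb S_y}\widetilde{\mathcal I}\ge(1+c|q|^2)\,g(y).\tag{20}$$

**Step 5: replacing $\widetilde W$ by $W$.** Define $\mathcal I(\omega)$ like $\widetilde{\mathcal I}(\omega)$, with $W$ in place of $\widetilde W$. Then
$$F(y,p,X;R_w(y)\cap U)=\sigma^{k-2}\int_{\mathbb S_y}\mathcal I.$$

Apply (a) with $\omega_+=\omega_-$. It gives a number $s_0=CN^{m/d}$ such that $y+e/s\in R_w(y)\cap U$ for all $\omega$ and all $s\ge s_0$. By Lemma 2, this proves the first assertion of the claim. Since $\varphi$ touches $w$ from above, it also shows that $W(s_0,\omega)\ge0$.

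The forms $W$ and $\widetilde W$ agree for $s\le S/(2\Lambda)$, and $S/(2\Lambda)\ge3s_0$ for large $N$. For $s\ge S/(2\Lambda)$, the identity $W(s,\omega)=W(s_0,\omega)+(s-s_0)G$ gives
$$csI\le W(s,\omega)\le(s/s_0)\,W(2s_0,\omega).$$
The lower bound implies $\det\widetilde W\le(1+C|q|^2)\det W$. The upper bound then implies
$$\widetilde{\mathcal I}(\omega)-\mathcal I(\omega)\le C|q|^2s_0^{-m}S^{-k}\det W(2s_0,\omega).$$
Integrating only over $[2s_0,3s_0]$ gives $\mathcal I(\omega)\ge cs_0^{-d}\det W(2s_0,\omega)$. Hence
$$\widetilde{\mathcal I}\le\big(1+C(s_0/S)^k|q|^2\big)\,\mathcal I.$$
We have $s_0=o(S)$ and $q\ne0$. For large $N$, inequality (20) therefore gives the second assertion of the claim. ∎

### A.5 Proof of Theorem 1

Proposition 4 gives $L<1$. We first show that every $y\in M$ has a vector $p\in T_yM$ with $K_v(y,p)\le C$.

Suppose that $m\ge2$, so that $k\ge3$. For $h\in T_yM$ we have $\Phi_h(y)=\exp_yh+O(|h|^3)$. By Proposition 7, any $C^2$ function touching $v$ from below has Hessian at most $2NI$ at the contact point. Applying (T2) in finitely many charts shows that $v$ is semiconcave. So $v$ has a superjet with $X\le CI$ at every point, and Lemma 5 gives the bound.

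Suppose that $m=1$. Then $X$ is a number, and Lemma 5 with $A=1$ shows that every superjet has $X\ge-C$. By (T2), $v$ is semiconvex. Thus $v$ is touched from below at every point by a paraboloid of fixed opening, and Lemma 2 gives the bound.

**Parts 1 and 2.** Lemma 6 now gives
$$|v(y')-v(y)-\nabla v(y)\cdot(y'-y)|\le C|y'-y|^2\qquad\text{for all }y,y'\in M,$$
so $v\in C^{1,1}(M)$. By Lemma 2 there is $t_0>0$ such that $y+te\in R_v(y)\cap U$ whenever $t\le t_0$ and $e=\nabla v(y)+\sigma\omega$.

No ray continues below a point $y\in M$. Indeed, suppose that $u_0(y)-u_0(z)=|y-z|>0$, and choose $y'$ with $z\in R_v(y')$. Then $v(y)-v(y')=|y-z|+|z-y'|$, which contradicts $L<1$. This proves part 2.

**A Lipschitz estimate.** The following is a variant of the estimate for ray directions in [5]. Let $x=y+te$ with $t>0$, and suppose that $y+(1+\delta)te\in R_v(y)$ for some $\delta>0$. Let $x'\in R_v(y')$ be arbitrary. The function
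$$P(x,y)=|x-y|^2-(u_0(x)-v(y))^2$$
is nonnegative, and it vanishes when $x\in R_v(y)$. With $z$ and $\zeta$ as in (2), Lemma 2 gives
$$P(x,y')=|z|^2-\zeta^2-2t(e\cdot z-\zeta)\ge\frac{\delta}{1+\delta}(1-L^2)|z|^2.$$
On the other hand,
$$P(x,y')+P(x',y)-P(x,y)-P(x',y')=2(x'-x)\cdot z-2\big(u_0(x')-u_0(x)\big)\zeta\le4|x-x'|\,|z|.$$
Hence
$$|y-y'|\le\frac{4(1+1/\delta)}{1-L^2}\,|x-x'|.\tag{21}$$
In particular, $x$ lies in only one fibre.

**Part 4.** Every $x\notin M$ has the form $y+te\in R_v(y)$, with $e=\nabla v(y)+\sigma\omega$. This parametrization is now locally Lipschitz. By (4), the product of $f$ and its Jacobian is at most
$$Ct^{k-1}(1+t)^{-k-2}.\tag{22}$$
On a ray of finite length $\ell$, the hypothesis of (21) fails only for $\ell/(1+\delta)<t\le\ell$. On an infinite ray it never fails. By (22), for $\delta\in(0,1)$ the exceptional points have $\mu$ measure at most $C\delta$.

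So $\mu$ almost every $x$ lies in exactly one fibre. We take $T_0$ to be any Borel map with $x\in R_v(T_0(x))$ for all $x$. It induces the unique optimal plan. Part 4 follows from (21) after rescaling $\delta$.

**Part 3.** Let $x\in R_v(y)$. Comparing $y$ with a point of $M$ nearest to $x$ gives
$$|x-y|\le\frac{2\operatorname{dist}(x,M)}{1-L}.$$
Thus $T_0$ fixes $M$. Put $r_0=(1-L)t_0/4$. Every $x\in M_{r_0}\setminus M$ satisfies the hypothesis of (21) with $\delta=1$, so $T_0$ is Lipschitz on $M_{r_0}$.

Each such $x$ is interior to a ray. Hence $u_0$ is differentiable at $x$, with gradient $(x-T_0(x))/|x-T_0(x)|$, and this gradient is locally Lipschitz. The ray ends at $T_0(x)$, so $\alpha(x)=|x-T_0(x)|$ on $M_{r_0}$. This gives (1) and completes the proof. ∎

### A.6 Proofs of Corollary 8 and Proposition 9

*Proof of Corollary 8.* The lower bound follows by using $u_0$ in the dual problem for $W_1(\mu,\nu')$.

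For the upper bound, draw $x$ from $\mu$ and set $y=T_0(x)$. Given $y$, draw $y'$ independently of $x$ from a $W_2$-optimal coupling of $\nu$ and $\nu'$. Write $x=y+te$ and $z=y'-y$. Since $v\in C^{1,1}$,
$$|x-y'|\le t-e\cdot z+\frac{|z|^2}{2t}\le t+v(y)-v(y')+C(1+1/t)|z|^2.$$
By (22) and $k\ge2$, the conditional expectation of $1/t$ given $y$ is bounded. Taking expectations proves the upper bound.

The measure $\nu$ is a Lipschitz image of a compactly supported measure on $\mathbb R^m$. So $\mathbb E\,W_2(\nu,\nu_n)^2\le Cn^{-2/m}$ for $m\ge5$, by [11, Theorem 1]. Finally, $\mathbb E\,|\int v\,d(\nu_n-\nu)|\le Cn^{-1/2}$. ∎

*Proof of Proposition 9.* Use coordinates $(y_1,y_2)$ centred in the flat disc. For small $a>0$, define $\varrho(y)>0$ and $v_0$ by
$$\frac{y_1^2}{\varrho^2}+\frac{y_2^2}{\varrho^{2+2ka}}=1,\qquad v_0=\varrho^{-2a(k+1)}y_2^2-\varrho^{-2a}y_1^2,\qquad v_0(0)=0.$$
The scaling $(y_1,y_2)\mapsto(\lambda y_1,\lambda^{1+ka}y_2)$ multiplies $\varrho$ by $\lambda$ and $v_0$ by $\lambda^{2-2a}$. On the unit circle, $D^2v_0=\operatorname{diag}(-2,2)+O(a)$. For small $a$, it follows that $v_0$ is $C^1$ and that, away from $0$,
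$$\operatorname{diag}\big(-3\varrho^{-2a},\ \varrho^{-2a(k+1)}\big)\le D^2v_0\le\operatorname{diag}\big(-\varrho^{-2a},\ 3\varrho^{-2a(k+1)}\big).\tag{23}$$
Moreover,
$$\int_0^1\varrho(y+sz)^{-2a}\,ds\le C\varrho(y)^{-2a}\qquad\text{for all }z\in\mathbb R^2.\tag{24}$$
To see this, scale to $|y|=1$ and use $\varrho\ge c\min(1,|\cdot|)$ and $2a<1$.

Let $v$ be a small positive multiple of $v_0$ near $0$, cut off smoothly inside the disc, with $\operatorname{Lip}(v)\le\frac12$. Choose a Borel map $T$ with $x\in R_v(T(x))$ for all $x$, and put $\nu=T_\#\mu$. By duality, $T$ is optimal and $\min_y(v(y)+|x-y|)$ is a potential that restricts to $v$.

Since $v_0(y_1,0)=-|y_1|^{2-2a}$, the function $v$ is not $C^{1,1}$. For the same reason, Lemma 2 gives $R_v(0)=\{0\}$, so no ray ends at $0$.

By (4), the measure $\nu$ has density $g(y)=F(y,\nabla v,D^2v;R_v(y))$, where we take $f^*=f$. Outside a neighbourhood of $0$, this density is bounded above and below by Lemma 2.

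Near $0$, Taylor's formula, (23) and (24) give $K_v(y,\nabla v(y))\le C\varrho^{-2a}$. So the fibre contains all rays of length at most $c\varrho^{2a}$. By (23), the integrand in (3) vanishes for $t\ge C\varrho^{2a}$. Using (23) once more, we find that $g(y)$ is comparable to
$$\int_0^{\varrho^{2a}}t^{k-1}\big(1+t\varrho^{-2a(k+1)}\big)\,dt=\frac{\varrho^{2ak}}k+\frac1{k+1}.$$
Thus $g$ is bounded above and below by positive constants. ∎
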